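\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{exmp}{\textbf{Example}}
\newtheorem{rmk}{\textbf{Remark}}

\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par}

\title{\LARGE\bf How Far Do Expected Opinions Drift?\\
A Short Proof for Gossip with Two Equal Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the transient estimates of Xing and Johansson for gossip with stubborn agents. In their setting, the regular agents form two equal communities, with one edge weight inside the communities and another across them. Every regular agent has the same total weight to the stubborn agents, and the initial states are bounded. Since the mean update is nonexpansive in the maximum norm, the drift of the expected states away from the initial averages is controlled by a single step. This gives the concentration theorem from a two-term estimate, without solving the dynamics and with smaller drift coefficients. One inequality of the original theorem lacks a factor of two; we give a counterexample and prove a corrected form. We also prove the accompanying sign theorem on its original time interval, for heavier edges inside the communities, distinct initial community averages, and at least four regular agents.
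\end{abstract}

\section{Introduction}

In a social network with communities, opinions may settle inside each group long before the whole network approaches its steady state. Limit theorems do not describe this stage. Xing and Johansson~\cite{XJ} quantified it for the gossip model with two communities and stubborn agents. The purpose of this paper is to obtain their results by a simpler argument.

\subsection{Related Work}

Randomized pairwise averaging is analyzed in~\cite{Boyd}, and its long-run behavior in the presence of stubborn agents in~\cite{Acemoglu}. The separation of fast motion inside weakly coupled groups from slow motion between them goes back to Simon and Ando~\cite{SA}. For gossip without stubborn agents on a class of clustered graphs, the authors of~\cite{Becchetti} show that the signs of most expected states reveal the communities during a window of time.

The closest work is~\cite{XJ}. Its Theorem~1 determines the signs of the expected states on an explicit interval. Its Theorem~2, presented there as the stronger result, bounds their distance from the initial averages. The proof diagonalizes the mean update, solves the forced recursion in every mode, estimates six terms in each of two cases, and applies the Bernoulli inequality. The journal paper~\cite{XJ2} goes on to second moments and uses the same expansion for the expectation. We know of no other proof of these two theorems.

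The device we use is standard: under a nonexpansive map, a point travels in $t$ steps at most $t$ times the length of its first step. It underlies the bottleneck bound for mixing times~\cite[Sec.~7.2]{LP}. Error bounds for aggregated Markov chains likewise separate an initial error from accumulated one-step errors~\cite{MS}.

\subsection{Contribution}

Under the assumptions of~\cite{XJ} (see Assumption~\ref{as}), we prove the concentration theorem by comparing the expected trajectory with the one that starts from the averaged initial state (Theorem~\ref{th:state}). The two trajectories approach each other geometrically, and the speed of the second is bounded by its first step. Each case thus has two terms instead of six. No eigenbasis, modal solution, geometric series or Bernoulli inequality is needed, and the input of the stubborn agents is never decomposed. In terms of the rates defined in Section~\ref{sec:results}, the drift coefficients improve from $4\lambda_1+\lambda_2$ and $4\lambda_1$ to $\lambda_1+\lambda_2$ and $2\lambda_1$.

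One statement has to be changed. The finite-time inequality of \cite[Theorem~2(i)]{XJ} is false as printed, because its exponential term needs a factor of two (Example~\ref{ex}). We prove a corrected inequality, which implies the original asymptotic conclusion.

For the sign theorem (Theorem~\ref{th:sign}) the gain is smaller. We keep the strategy of~\cite{XJ,Becchetti}, which is to show that one term outweighs the others. We supply the comparison that is left to the reader in~\cite{XJ}, and find that four regular agents suffice in place of a sufficiently large network. None of our proofs relies on a cited result.

\subsection{Outline}

Section~\ref{sec:problem} describes the model. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates the bounds on a small network.

\noindent\textbf{Notation.} We write $\NN=\{0,1,\dots\}$, $\one$ for an all-one vector, and $\EE$ for expectation. Throughout, $\|v\|=\max_i|v_i|$ is the \emph{maximum} norm.

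\section{Problem Formulation}\label{sec:problem}

There are $n$ agents. The regular ones form the set $\V_r=\{1,\dots,m\}$, where $m\ge2$ is even ($m=r_0n$ in~\cite{XJ}), and the stubborn ones form the set $\V_s$. The communities are $\V_{r1}=\{1,\dots,m/2\}$ and $\V_{r2}=\V_r\setminus\V_{r1}$, and $\C_i=k$ means that $i\in\V_{rk}$. Edges have weights $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$ and total weight $\alpha=\sum_{i<j}a_{ij}$.

At every step one edge is drawn, independently of the past, the edge $\{i,j\}$ having probability $a_{ij}/\alpha$. Each regular endpoint moves to the midpoint of the two endpoint states, and nobody else moves. The vector of regular states at time $t$ is $X(t)\in\RR^m$. A stubborn agent $j$ keeps the state $z_j$ forever.

\begin{asmp}\label{as}
There are positive numbers $l_s^{(r)}$, $l_d^{(r)}$, $l^{(s)}$ and $c_x$ with the following properties.

(i) For distinct $i,j\in\V_r$, the weight $a_{ij}$ equals $l_s^{(r)}$ if $\C_i=\C_j$ and $l_d^{(r)}$ otherwise. Weights between stubborn agents are zero.

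(ii) Every $i\in\V_r$ satisfies $\sum_{j\in\V_s}a_{ij}=l^{(s)}$.

(iii) All $X_i(0)$ and $z_j$ are deterministic and lie in $[-c_x,c_x]$.
\end{asmp}

\begin{rmk}
This is Assumption~1 of~\cite{XJ}, except that weights need not be below one and individual weights to stubborn agents may vanish. When $n\to\infty$, the weights and states may depend on $n$, while $c_x$ is fixed.
\end{rmk}

\textbf{Problem.} Under Assumption~\ref{as}, find times at which the sign of $\EE\{X_i(t)\}$ identifies the community of $i$, and bound the distance from $\EE\{X_i(t)\}$ to the initial averages.

\section{Main Results}\label{sec:results}

For $v\in\RR^m$, let $Pv$ be obtained by replacing each entry with the average over its community, and $Jv$ by replacing each entry with the average over $\V_r$. Write $x^0=X(0)$, and define $u\in\RR^m$ by $u_i=\sum_{j\in\V_s}a_{ij}z_j/l^{(s)}$. As in~\cite{XJ}, let
\begin{gather*}
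\lambda_1=\frac{l^{(s)}}{2\alpha},\qquad
\lambda_2=\frac{ml_d^{(r)}+l^{(s)}}{2\alpha},\\
\lambda_3=\frac{m(l_s^{(r)}+l_d^{(r)})/2+l^{(s)}}{2\alpha},
\end{gather*}
and abbreviate $q_k=1-\lambda_k$. Then $0<\lambda_1<\lambda_2$, and $\lambda_3-\lambda_2$ has the sign of $l_s^{(r)}-l_d^{(r)}$.

The first theorem is about signs. Let $\eta=\one/\sqrt m$, and let $\xi$ equal $1/\sqrt m$ on $\V_{r1}$ and $-1/\sqrt m$ on $\V_{r2}$. Set $c_\eta=\eta^Tx^0$, $c_\xi=\xi^Tx^0$, $\zeta_1=\eta^Tu$ and $\zeta_2=\xi^Tu$.

\begin{thm}\label{th:sign}
Let Assumption~\ref{as} hold with $l_s^{(r)}>l_d^{(r)}$, $m\ge4$ and $c_\xi\ne0$. Define
\begin{align*}
\underline t&=\frac{\log[15c_x\sqrt m/|c_\xi|]}{\log(q_2/q_3)},\\
\overline t&=\min\bigg\{
\frac{\log[|c_\xi|/(5|c_\eta|)]}{\log(q_1/q_2)},\
\frac{\log[|c_\xi|/(5|\zeta_1|)]}{\log(1/q_2)},\\
&\hspace{4em}\frac{\log[1+\lambda_2|c_\xi|/(5\lambda_1|\zeta_2|)]}{\log(1/q_2)},\\
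&\hspace{4em}\frac{\log[\lambda_3|c_\xi|/(15\lambda_1c_x\sqrt m)]}{\log(1/q_2)}\bigg\},
\end{align*}
where an entry involving division by zero is $+\infty$. Then $\sgn(\EE\{X_i(t)\})=\sgn(c_\xi\xi_i)$ for every $i\in\V_r$ and every $t\in\NN$ with $\underline t<t<\overline t$.
\end{thm}

\begin{rmk}
The endpoints are those of \cite[Theorem~1]{XJ}, with the ratios of weights written as $\lambda_2/\lambda_1$ and $\lambda_3/\lambda_1$. As there, the interval may be empty.
\end{rmk}

The second theorem locates the expected states. Here $(Px^0)_i$ is the initial average of the community of $i$, and $(Jx^0)_i$ is that of all regular agents.

\begin{thm}\label{th:state}
Let Assumption~\ref{as} hold.

(i) If $l_s^{(r)}>l_d^{(r)}$, then every $i\in\V_r$ and $t\in\NN$ satisfy
\begin{multline}\label{eq:local}
|\EE\{X_i(t)\}-(Px^0)_i|\\
\le(\lambda_1+\lambda_2)tc_x+q_3^t\,|x^0_i-(Px^0)_i|,
\end{multline}
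where $|x^0_i-(Px^0)_i|\le2c_x$. If moreover $\lambda_3\underline t_1\to\infty$ and $\lambda_2\overline t_1\to0$ as $n\to\infty$, then the left side tends to zero, uniformly in $i$ and $t\in(\underline t_1,\overline t_1)$.

(ii) If $l_s^{(r)}\le l_d^{(r)}$, then every $i\in\V_r$ and $t\in\NN$ satisfy
\begin{equation}\label{eq:global}
|\EE\{X_i(t)\}-(Jx^0)_i|\le(2\lambda_1t+2q_3^t)c_x.
\end{equation}
If moreover $\lambda_3\underline t_2\to\infty$ and $\lambda_1\overline t_2\to0$ as $n\to\infty$, then the left side tends to zero, uniformly in $i$ and $t\in(\underline t_2,\overline t_2)$.
\end{thm}

\begin{rmk}
Part~(ii) implies \cite[Theorem~2(ii)]{XJ}, where the bound is $(4\lambda_1t+2q_3^t)c_x$. The bound printed there for part~(i) is
\begin{equation}\label{eq:old}
[(4\lambda_1+\lambda_2)t+q_3^t]c_x.
\end{equation}
Its derivation uses $|x^0_i-(Px^0)_i|\le c_x$, which does not follow from the assumptions. Whenever this estimate is true and $m\ge4$, \eqref{eq:local} implies the bound~\eqref{eq:old}. It is true, for instance, if the initial states in each community share a sign, as in Example~1 and the experiments of~\cite{XJ}.
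\end{rmk}

The next example shows that the correction cannot be avoided.

\begin{exmp}\label{ex}
Let $x^0_1=c_x$ and $x^0_j=-c_x$ for $j\ne1$. For $i=1$ and $t=0$, the left side of~\eqref{eq:local} is $(2-4/m)c_x$, whereas \eqref{eq:old} equals $c_x$. So the printed bound fails for every even $m\ge6$, and no coefficient below $2$ in front of $q_3^t$ makes it valid for all $m$.
\end{exmp}

\section{Proofs}\label{sec:proofs}

Both proofs start from one step of the mean dynamics. With probability $a_{ij}/\alpha$, a regular agent $i$ moves halfway to $j$. View the weights between regular agents as $l_d^{(r)}$ on all pairs, plus $l_s^{(r)}-l_d^{(r)}$ on pairs in the same community. Summing over $j$ shows that the expected successor of a state $v$ is
\begin{align}\nonumber
F(v)=v&+\lambda_1(u-v)+(\lambda_2-\lambda_1)(Jv-v)\\
&+(\lambda_3-\lambda_2)(Pv-v).\label{eq:F}
\end{align}
This map is affine, say $F(v)=Qv+\lambda_1u$, so $x(t):=\EE\{X(t)\}$ obeys $x(t+1)=F(x(t))$. Every update is a convex combination of states. Hence $Q$ is nonnegative with row sums at most one, and $\|Qv\|\le\|v\|$. Since $P^2=P$ and $PJ=JP=J^2=J$, we read off from~\eqref{eq:F} that
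\begin{equation}\label{eq:scale}
\begin{gathered}
QJ=q_1J,\qquad Q(P-J)=q_2(P-J),\\
Q(I-P)=q_3(I-P).
\end{gathered}
\end{equation}

We have $q_2>0$ always, and $q_3>0$ if $m\ge4$. Indeed, each regular agent has weighted degree $d=(m/2-1)l_s^{(r)}+ml_d^{(r)}/2+l^{(s)}\le\alpha$. Now $2\alpha\lambda_2<2d$, and for $m\ge4$ also $2\alpha\lambda_3=d+l_s^{(r)}<2d$.

Finally, fix any $y\in\RR^m$. Iterating $x(k+1)-y=Q(x(k)-y)+F(y)-y$ gives
\begin{equation}\label{eq:key}
x(t)-y=Q^t(x^0-y)+\sum_{k=0}^{t-1}Q^k(F(y)-y),
\end{equation}
and \emph{the sum has norm at most $t\|F(y)-y\|$}. We will take $y=0$, $y=Px^0$ and $y=Jx^0$. The vectors $x^0$ and $u$, and their images under $P$ and $J$, have norm at most $c_x$, so any two of them are within $2c_x$ of each other.

\subsection{Proof of Theorem~\ref{th:sign}}

Take $y=0$ in~\eqref{eq:key}, so that $F(y)-y=\lambda_1u$. By~\eqref{eq:scale}, with $J=\eta\eta^T$ and $P-J=\xi\xi^T$,
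\begin{align*}
x(t)-q_2^tc_\xi\xi
={}&q_3^t(x^0-Px^0)+q_1^tc_\eta\eta\\
&+(1-q_1^t)\zeta_1\eta+\frac{\lambda_1}{\lambda_2}(1-q_2^t)\zeta_2\xi\\
&+\frac{\lambda_1}{\lambda_3}(1-q_3^t)(u-Pu).
\end{align*}
Every entry of $q_2^tc_\xi\xi$ has absolute value $b=q_2^t|c_\xi|/\sqrt m>0$. Because $0<q_3<q_2<q_1<1$, exponentiating $t>\underline t$ and the four inequalities in $t<\overline t$ gives, in order,
\begin{gather*}
q_3^tc_x<\frac b{15},\qquad
\frac{q_1^t|c_\eta|}{\sqrt m}<\frac b5,\qquad
\frac{|\zeta_1|}{\sqrt m}<\frac b5,\\
\frac{\lambda_1}{\lambda_2}(1-q_2^t)\frac{|\zeta_2|}{\sqrt m}<\frac b5,\qquad
\frac{\lambda_1}{\lambda_3}c_x<\frac b{15}.
\end{gather*}
These bound the five terms above in the same order:
\[
\|x(t)-q_2^tc_\xi\xi\|
<\Big(\frac2{15}+\frac15+\frac15+\frac15+\frac2{15}\Big)b<b.
\]
Thus $x_i(t)$ has the sign of $c_\xi\xi_i$. \done

\subsection{Proof of Theorem~\ref{th:state}}

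(i) Take $y=Px^0$. Up to sign, each entry of $Jy-y$ is half the difference of the two community averages, so $\|Jy-y\|\le c_x$. As $Py=y$, \eqref{eq:F} gives
\[
\|F(y)-y\|\le2\lambda_1c_x+(\lambda_2-\lambda_1)c_x=(\lambda_1+\lambda_2)c_x.
\]
Also $Q^t(x^0-y)=q_3^t(x^0-y)$ by~\eqref{eq:scale}. Hence \eqref{eq:key} yields~\eqref{eq:local}. (If $m=2$, then $x^0=y$ and the term containing $q_3$ vanishes.)

(ii) Take $y=Jx^0$. As $Py=Jy=y$, \eqref{eq:F} gives $\|F(y)-y\|\le2\lambda_1c_x$. By~\eqref{eq:scale},
\[
Q^t(x^0-y)=(q_3^t-q_2^t)(x^0-Px^0)+q_2^t(x^0-Jx^0).
\]
Here $0<q_2\le q_3$, so this vector has norm at most $2q_3^tc_x$. Hence \eqref{eq:key} yields~\eqref{eq:global}.

Both limits follow from $\lambda_1<\lambda_2$ and the inequality $q_3^t\le e^{-\lambda_3t}$ for $q_3>0$. \done

\section{Numerical Example}\label{sec:num}

This section shows that the failure in Example~\ref{ex} is not confined to $t=0$. Take $m=8$, one stubborn agent, $l_s^{(r)}=0.498$ and $l_d^{(r)}=l^{(s)}=0.001$. Then $\alpha=6$ and
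\[
(\lambda_1,\lambda_2,\lambda_3)=(1,\,9,\,1997)/12000.
\]
Let $c_x=1$. Agent~$1$ starts at $1$, and all other agents, including the stubborn one, start at $-1$. Thus $(Px^0)_1=-1/2$. Since $F(-\one)=-\one$, \eqref{eq:scale} and \eqref{eq:key} with $y=-\one$ give
\[
x_1(t)-(Px^0)_1=\tfrac32q_3^t-\tfrac14(2-q_1^t-q_2^t).
\]
Table~\ref{tab} evaluates this formula and the two bounds. The deviation exceeds~\eqref{eq:old} at the first four times listed, and at those times it is close to the bound~\eqref{eq:local}.

\begin{table}[h]
\centering
\caption{Deviation of agent 1, rounded to three decimals}\label{tab}
\begin{tabular}{l|ccccc}
$t$ & 0 & 1 & 5 & 10 & 20\\\hline
Exact value & 1.500 & 1.250 & 0.603 & 0.241 & 0.035\\
Bound~\eqref{eq:local} & 1.500 & 1.251 & 0.608 & 0.251 & 0.056\\
Expression~\eqref{eq:old} & 1.000 & 0.835 & 0.408 & 0.173 & 0.048
\end{tabular}
\end{table}

\end{document}
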